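# A Short Proof that Nondegenerate Multiplicatively Biased Competitive Learning Avoids Neuron Underutilization

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We give a short, self-contained proof of the theorem of Choy and Siu that every neuron of a multiplicatively biased competitive learning (MBCL) model wins infinitely often with probability one. The setting is theirs: inputs are independent samples from a density with bounded support, and no update moves a weight vector away from the input. Their condition that the bias increments have only finitely many zeros must also hold in the limit of infinite time. They apply it in this way themselves, and we make this nondegeneracy requirement precise. Counterexamples show that the statement is false without it. The proof consists of two estimates. If one neuron stopped winning, the winning probabilities of all neurons would tend to zero, although they add up to one.

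***Index Terms*—** Conditional Borel–Cantelli lemma, multiplicatively biased competitive learning, neuron underutilization problem.

## I. Introduction

A competitive learning (CL) model represents a stream of input vectors by $N$ weight vectors, one for each neuron. At every step the neurons compete for the current input, and the weight vector of the winner moves toward it. If the nearest neuron always wins, a badly placed neuron may never be used [2]. The MBCL model counters this by multiplying each distance by a handicap which grows as the neuron wins.

Choy and Siu [1, Theorem 1] gave five conditions for an MBCL to avoid this problem with probability one (w.p. 1). Theirs is the only earlier proof that we know. The objective of this paper is to replace it by an argument of a few paragraphs, which uses no result from [1].

One of the five conditions needs care. Condition 4b) allows the function which increments a bias to have only finitely many zeros. It is printed as a requirement on each finite state, and *on that literal reading the statement is false* (Appendix A). However, Choy and Siu also impose it on the limit of this function as time tends to infinity. In [1, Sec. III-D] they exclude a model for exactly this reason, although it meets the condition at every finite state. We prove the theorem in this intended sense. More precisely, we show under the printed conditions alone that, w.p. 1, underutilization can occur only on a run along which Condition 4b) breaks down in the limit.

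Section II defines the problem and reviews earlier work. Section III contains the theorem, its proof and a discussion, and Section IV concludes.

## II. Neuron Underutilization Problem

### A. Definition

We call a realization of the learning process a *run*.

*Definition 1 [1]:* A neuron is *underutilized* on a run if it wins only finitely many times. □

### B. Implications of Neuron Underutilization

An underutilized neuron eventually stops learning, so that a quantizer or a clustering is left with fewer active prototypes than it was given. Its absence is also a hypothesis in convergence results such as that of Kosmatopoulos and Christodoulou [3].

### C. Approaches in Avoiding Neuron Underutilization

Following Grossberg [4], one may either let the losers learn as well, as in the self-organizing map [5], or handicap frequent winners. The handicap is additive in the conscience rule of DeSieno [6] and multiplicative in the MBCL.

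Three instances of the MBCL will concern us. In each, the handicap of neuron $k$ is proportional to a bias factor $b_k$. When $k$ wins an input at distance $d$ from its weight vector, $b_k$ increases by

- $1$ in frequency sensitive competitive learning (FSCL1) [7];
- $d$ in distortion sensitive competitive learning (DSCL) [8];
- $d\,b_k/\sum_j b_j$ in distortion equalized competitive learning (DECL) [9].

The DECL is the model excluded in [1].

Related analyses address the convergence of the weight vectors. Galanopoulos *et al.* [10] studied the final phase of frequency sensitive learning through a diffusion approximation. Dasgupta *et al.* [11] treated online $k$-means, using a Borel–Cantelli argument together with the fact that a convergent quantity cannot make infinitely many large moves.

Two ideas in our proof are borrowed. From [1, (36), (37)] we take the distinction between bounded and unbounded biases, and the observation that a neuron with a large bias can win only in a small ball. Our first estimate is the standard stopping argument for one half of Lévy's conditional Borel–Cantelli lemma; see [12, Sec. 12.15] and [13]. We prove both estimates in full.

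## III. Theorem and Proof

### A. Preliminaries

The state $S$ of an MBCL consists of a weight vector $\mathbf w_k\in\mathbb R^K$ and a bias factor $b_k$ for each $k\in\{1,\dots,N\}$. It is *permissible* if all bias factors are positive. At step $t=0,1,\dots$, the winner is a neuron $k$ which minimizes the score $M_k(S(t))\,d(\mathbf x(t),\mathbf w_k(t))$, where $\mathbf x(t)$ is the input. Only the winner changes its state, by

$$\Delta\mathbf w_k(t)=-\alpha(t)\,\frac{\partial d(\mathbf x(t),\mathbf w_k(t))}{\partial\mathbf w_k},\qquad \Delta b_k(t)=F_k(\mathbf x(t),S(t)).$$

Ties are broken by any rule depending on the input and the past. All these maps are understood to be measurable.

As in [1], $d(\mathbf x,\mathbf w)=G(\mathbf x-\mathbf w)$, where $G(\mathbf u)\le G(\mathbf v)$ if and only if $\|\mathbf u\|\le\|\mathbf v\|$ for some fixed norm. Moreover, $G(a\mathbf u)=g(a)G(\mathbf u)$ for $a\ge0$, where $g$ is strictly increasing, $g(0)=0$ and $g(1)=1$. Thus $G$ equals a constant $\kappa>0$ on the unit sphere, and $g$ is increasing and multiplicative, hence a power. Therefore

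$$d(\mathbf x,\mathbf w)=\kappa\|\mathbf x-\mathbf w\|^r\quad\text{for some } r>0.$$

The inputs will have a common law $\mu$ carried by a bounded set $X$, and we discard the null event that some input falls outside $X$. If $\mu$ has a density, sets of small volume have uniformly small probability, so that

$$\sup_{\mathbf w}\ \mu\{\mathbf x: d(\mathbf x,\mathbf w)\le\rho\}\to0\quad\text{as }\rho\downarrow0. \tag{1}$$

Let $\Omega_k(t)$ be the set of inputs in $X$ which neuron $k$ would win at step $t$. These sets are determined before $\mathbf x(t)$ is drawn, and they partition $X$.

The next definition is our formalization of the failure of Condition 4b) in the limit.

*Definition 2:* A run is *degenerate* if its weight vectors stay bounded and some neuron $k$ whose bias factor stays bounded satisfies

$$\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ \mu\{\mathbf x:F_k(\mathbf x,S(t))<\delta\}>0. \tag{2}$$

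□

### B. The Theorem

Conditions 1)–5) below are those of [1].

*Theorem 1:* Let an MBCL satisfy the following.

1. The initial state is finite and permissible.
2. The learning rate is nonnegative, and each update satisfies $d(\mathbf x(t),\mathbf w_k(t+1))\le d(\mathbf x(t),\mathbf w_k(t))$.
3. The inputs are independent, and their common law $\mu$ has a Lipschitz density supported in a ball $X$.
4. For each permissible $S$ and each $k$, the function $F_k(\cdot,S)$
   - a) is nonnegative and bounded on $X$, and
   - b) has at most finitely many zeros.
5. For each permissible $S$ and all $i,k$, we have $M_i(S)>0$ and $M_i(S)/M_k(S)=Q_{ik}(b_i/b_k)$. Here $Q_{ik}$ is continuous and strictly increasing, and $Q_{ik}(u)\to0$ as $u\downarrow0$.

Then, w.p. 1, a run which has an underutilized neuron is degenerate. In particular, if Condition 4b) also holds in the limit, in the sense that degenerate runs have probability zero, then w.p. 1 no neuron is underutilized. □

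Let us check that the last hypothesis asks no more than the reading of Condition 4b) in [1]. Under (2), there are $\eta>0$ and times $t_n\to\infty$ such that the sets $A_n=\{\mathbf x:F_k(\mathbf x,S(t_n))<1/n\}$ have probability at least $\eta$. Along any subsequence, the points lying in infinitely many $A_n$ also have probability at least $\eta$, and at these points the lower limit of $F_k(\mathbf x,S(t_n))$ is zero. Thus, on a degenerate run, every pointwise limit or lower limit along these times has infinitely many zeros, in violation of Condition 4b).

### C. The Proof

The idea is that every neuron eventually has little chance of winning. A neuron with a bounded bias cannot keep collecting increments. A neuron with an unbounded bias can beat an underutilized neuron only very close to its own weight vector.

*Proof of Theorem 1:* By Conditions 1) and 4a), each $b_k(t)$ is positive and nondecreasing. Denote its limit by $b_k(\infty)\le\infty$.

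*First estimate.* Put

$$m_k(t)=\int_{\Omega_k(t)}\min\{F_k(\mathbf x,S(t)),1\}\,d\mu(\mathbf x).$$

Since $\mathbf x(t)$ is independent of the past, $m_k(t)$ is the conditional expectation of $\min\{\Delta b_k(t),1\}$ given the past. Hence, for every positive integer $B$,

$$\mathbb E\sum_{t}\mathbf 1_{\{b_k(t)\le B\}}\,m_k(t)=\mathbb E\sum_t\mathbf 1_{\{b_k(t)\le B\}}\min\{\Delta b_k(t),1\}\le B+1.$$

The inequality holds because the increments which leave $b_k$ at or below $B$ total at most $B$, and at most one increment crosses $B$. So, w.p. 1, the sum on the left is finite for all $B$ and $k$, and therefore

$$b_k(\infty)<\infty\ \Longrightarrow\ \sum_t m_k(t)<\infty\qquad\text{for every }k. \tag{3}$$

*Second estimate.* Fix a run on which (3) holds and some neuron $i$ is underutilized. The state of $i$ changes only finitely often, so $b_i(\infty)$ and $D=\sup_{t,\ \mathbf x\in X}d(\mathbf x,\mathbf w_i(t))$ are finite. The score of a winner is at most that of $i$. By Condition 5), for every $k$ and $t$,

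$$d(\mathbf x,\mathbf w_k(t))\le D\,Q_{ik}\!\left(\frac{b_i(\infty)}{b_k(t)}\right)\qquad\text{for all }\mathbf x\in\Omega_k(t). \tag{4}$$

The right side is largest at $t=0$. By Condition 2), every update therefore leaves $\mathbf w_k$ within a fixed distance of $X$, so the weight vectors stay bounded.

*Conclusion.* Suppose that the run is not degenerate, and consider any neuron $k$.

- If $b_k(\infty)=\infty$, the right side of (4) tends to zero. Then $\mu(\Omega_k(t))\to0$ by (1).
- If $b_k(\infty)<\infty$, then (2) fails. For $0<\delta\le1$, Markov's inequality gives
$$\mu(\Omega_k(t))\le\mu\{\mathbf x:F_k(\mathbf x,S(t))<\delta\}+m_k(t)/\delta.$$
By (3), $m_k(t)\to0$. Letting $t\to\infty$ and then $\delta\downarrow0$, we again obtain $\mu(\Omega_k(t))\to0$.

This contradicts $\sum_{k=1}^N\mu(\Omega_k(t))=1$. □

### D. Discussions

The proof in [1] begins with a lemma on the connected components of the winning regions. It then argues separately that the sum of the biases diverges, decomposes the sample space over subsets of neurons, bounds all weight vectors in advance, and estimates the volumes of unions of balls and their complements. Here one expectation bound and a comparison with the underutilized neuron replace these steps. We have used neither the Lipschitz property, nor the upper bound on $F_k$, nor the continuity of $Q_{ik}$.

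The argument also repairs two steps of [1]. First, the increments are shown there to be nonzero w.p. 1 at each step, and it is inferred that they do not tend to zero. This is where the limiting form of Condition 4b) is needed. Second, the advance bound [1, (38)] does not follow from Condition 2). With squared Euclidean distance and $\alpha=1$, that condition permits the reflection $\mathbf w\mapsto2\mathbf x-\mathbf w$, which can carry a weight vector out of the ball. Our proof requires no advance bound.

All we needed from neuron $i$ was that $\mathbf w_i$ and $b_i$ stay bounded. Hence, w.p. 1, every bias factor tends to infinity on a nondegenerate run with bounded weight vectors. This recovers [1, (31)] for such runs.

For a large class of models, the printed conditions suffice as they stand.

*Corollary 1:* Assume Conditions 1)–5). Suppose that, for each $\mathbf x$ and $k$, $F_k(\mathbf x,S)$ is a continuous function of $b_k$ and the weight vectors alone, as in the FSCL1 and the DSCL. Then w.p. 1 no neuron is underutilized.

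*Proof:* On a degenerate run, take the times $t_n$ of Section III-B and a subsequence along which the weight vectors converge. Since $b_k$ has a finite positive limit, $F_k(\cdot,S(t_n))$ converges pointwise along this subsequence to $F_k(\cdot,S^*)$ for some permissible $S^*$. This function has infinitely many zeros, contrary to Condition 4b). So no run is degenerate, and Theorem 1 applies. □

Choy and Siu suggest weakening the requirements on the increments and on the input law. For the three instances of Section II-C, the same two estimates do both, as shown in Appendix B.

*Proposition 1:* Assume Conditions 1) and 2). Let the inputs be independent, with any common law whose support is bounded and contains more than $N$ points. Then w.p. 1 the FSCL1, the DSCL and the DECL have no underutilized neuron. □

## IV. Conclusions

Under the conditions of Choy and Siu, with Condition 4b) holding also in the limit, every neuron of an MBCL wins infinitely often w.p. 1. The proof rests on the two estimates (3) and (4). The limiting requirement cannot be omitted in general, but it is automatic when each increment depends continuously on the weight vectors and the neuron's own bias, and not on the other biases.

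## Appendix A: Counterexamples to the Literal Reading

In both examples, $K=1$, $d(x,w)=(x-w)^2$, $M_k=b_k$ and $b_k(0)=1$. The input density is $\max\{1-|x|,0\}$. The increments lie in $(0,1]$, and Conditions 1)–5) hold as printed.

*Example 1:* Let $N=2$, $w_1(0)=0$, $w_2(0)=4$ and $0\le\alpha(t)\le1/2$. Put $F_k=(2-b_k)/2$ if $b_k<2$, and $F_k=1$ otherwise. Then $b_1<2$ and $w_1\in[-1,1]$ at all times, so the score of neuron 1 is always below $8$. The score of neuron 2 in its initial state is at least $9$. Hence neuron 2 never wins.

*Example 2:* Smoothness of the increments does not rescue the statement. Let $N=3$, $\alpha\equiv0$ and $(w_1,w_2,w_3)=(0,2,7)$. Put $F_1=F_3=1$ and $F_2=e^{-b_1}$.

The scores of neurons 2 and 3 are at least $1$. While $b_1=n$, neuron 1 therefore wins whenever $|x|<1/n$, which has probability at least $1/n$. The expected number of steps with $b_1=n$ is thus at most $n$, and

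$$\mathbb E\,b_2(\infty)\le1+\sum_{n\ge1}ne^{-n}=1+\frac{e}{(e-1)^2}<2.$$

By Markov's inequality, $b_2(\infty)<4$ with probability greater than $1/2$. On this event the score of neuron 2 stays below $36$, while that of neuron 3 is at least $36$. So neuron 3 never wins.

## Appendix B: Proof of Proposition 1

Let $X$ be the support of $\mu$. All three models have nonnegative increments and satisfy Condition 5) with $Q_{ik}(u)=u$. The two estimates of Section III-C did not use a density. So consider a run on which (3) holds and some neuron is underutilized. Then (4) holds and the weight vectors stay bounded. Put

$$e_k(t)=\int_{\Omega_k(t)}d(\mathbf x,\mathbf w_k(t))\,d\mu(\mathbf x).$$

Choose $N+1$ points of $X$ at mutual norm distances at least $4\varepsilon>0$. At each time, one of them is at distance at least $2\varepsilon$ from all $N$ weight vectors. The $\varepsilon$-ball around each chosen point has positive probability. Hence $\sum_k e_k(t)\ge c$ for some $c>0$ independent of $t$.

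If $b_k(\infty)=\infty$, then $e_k(t)\to0$ by (4). Consequently, the sum of $e_k(t)$ over the neurons with $b_k(\infty)<\infty$ is eventually at least $c/2$.

On the other hand, the distances $d(\mathbf x,\mathbf w_j(t))$ for $\mathbf x\in X$ are bounded along the run. The increments are therefore bounded too, and $\sum_j b_j(t)=O(t+1)$. Since $b_k(t)\ge b_k(0)$, each of the three models satisfies

$$\min\{F_k(\mathbf x,S(t)),1\}\ge\frac{c'\,d(\mathbf x,\mathbf w_k(t))}{t+1}\qquad(\mathbf x\in X)$$

for some $c'>0$ depending on the run. By (3), $\sum_t e_k(t)/(t+1)<\infty$ whenever $b_k(\infty)<\infty$. Summing over these $k$ contradicts the divergence of the harmonic series. □
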